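# The Limits of Principal Angles in Multiclass Subspace Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two classes are isotropic Gaussians near subspaces, the principal angles determine the probability of misclassification. This paper asks how accurately the principal angles of all pairs determine the error for $K$ classes. We prove that two arrangements with identical principal angles can have Bayes errors that differ by a factor $(1+o(1))K/\sqrt{\pi\ln K}$, and by no more. Consequently the truncated union bound is asymptotically optimal, in the worst case, among all bounds computed from principal angles. For subspaces of fixed dimension $d$ and codimension $q$, with $2\le q\le d$, the largest factor has order $K^{1-1/q}$. For lines it is bounded by an absolute constant. Finally, for every $r$, two arrangements can agree on every group of $r$ subspaces while one has error near 0 and the other has error near 1.

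## I. Introduction

Many recognition problems assign a subspace to each label. The images of one face under varying illumination lie near a subspace [2], and so do the received versions of one codeword in a non-coherent wireless link [3]. The number of labels is often large, but the geometry is usually measured two subspaces at a time.

Huang, Qiu and Calderbank [1] bound the two-class error in terms of principal angles. They pass to many classes by the union bound, and they design a feature transform that enlarges the angles. Pairwise analysis also underlies work on classification capacity [4], Kronecker-structured subspaces [5], detection in a union of subspaces [6], and Grassmannian constellations [7].

This practice raises a question that, to our knowledge, has not been asked. *If two arrangements of $K$ subspaces have exactly the same principal angles, how different can their errors be?* The answer limits every analysis based on principal angles, however refined. We make three contributions.

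1. We show that the largest ratio of the errors is asymptotic to $K/\sqrt{\pi\ln K}$. The same order governs how well pairwise errors determine the error of an arbitrary Gaussian mixture.
2. We determine the order of the ratio in fixed dimension when $d+2\le n\le 2d$, where $n$ is the ambient dimension. We also show that the ratio is bounded for lines.
3. We show that passing from pairs to triples, or to groups of any fixed size, still does not determine whether classification is reliable.

Section II sets up the problem. Section III treats unrestricted dimension, Section IV treats small dimension, and Section V goes beyond pairs. Section VI concludes, and the proofs are in the appendices.

*Notation.* We write $\|x\|$ for Euclidean norm and $|S|$ for volume or cardinality. The variables $Z,g_0,g_1,\dots$ are independent standard normals, $Q(a)=\Pr(Z\ge a)$, and $\Psi(a)=\Pr(|Z|\le a)$. The symbol $\asymp$ denotes equality up to absolute constant factors.

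## II. Geometric Framework

An *arrangement* $\mathcal X=(\mathcal X_1,\dots,\mathcal X_K)$ is a list of $K\ge2$ distinct $d$-dimensional subspaces of $\mathbb R^n$. Let $U_k$ be an orthonormal basis of $\mathcal X_k$, and let $P_k=U_kU_k^\top$. The cosines of the principal angles between $\mathcal X_k$ and $\mathcal X_j$ are the singular values of $U_k^\top U_j$. Two arrangements are *isogonal* if these angles agree for every pair $k,j$.

The classes are equiprobable, and class $k$ has the density $f_k$ given by
$$H_k:\quad x\sim\mathcal N(0,\,P_k+\sigma^2I).\tag{1}$$
This is the model of [1] with equal signal eigenvalues. With unequal eigenvalues, the angles do not determine even the two-class error. In model (1) the maximum a posteriori (MAP) classifier selects the nearest subspace, so our results concern both classifiers studied in [1]. The error is
$$P_e=1-\frac1K\int\max_kf_k .$$

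Define
$$\Gamma(K;d,n)=\sup\frac{P_e(\mathcal X,\sigma)}{P_e(\mathcal Y,\sigma)},\qquad \Gamma(K)=\sup_{d,n}\Gamma(K;d,n),$$
where the first supremum is over isogonal arrangements $\mathcal X,\mathcal Y$ and all $\sigma>0$.

The pairwise errors and the truncated union bound are
$$p_{kj}=\frac12\int\min(f_k,f_j),\qquad \mathrm{UB}=\frac1K\sum_k\min\Big\{1,\sum_{j\ne k}p_{kj}\Big\}.$$
The next lemma is a real form of the pairwise error calculation of Hochwald and Marzetta [3].

**Lemma 1.** *Let $\theta_1,\dots,\theta_d$ be the principal angles between $\mathcal X_k$ and $\mathcal X_j$. Under $H_k$, the variable $\ln(f_j/f_k)$ has the law of $DZ-D^2/2$, where $D\ge0$ and*
$$D^2=\frac1{\sigma^2(1+\sigma^2)}\sum_{i=1}^dg_i^2\sin^2\theta_i .$$
*In particular, $p_{kj}=\Pr(f_j\ge f_k\mid H_k)=\mathbb E\,Q(D/2)$.*

*Proof.* See Appendix A. ∎

Thus $P_e\le\mathrm{UB}$, and isogonal arrangements have the same $\mathrm{UB}$.

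We may *pad* an arrangement with new coordinate directions, each belonging to all of the subspaces or to none. Padding multiplies every density by a common factor. It preserves $P_e$, $\mathrm{UB}$ and the nonzero principal angles.

## III. The MAP Classifier for Many Classes

### A. Lines and Hyperplanes

Taking orthogonal complements preserves the nonzero principal angles [11, Lemma 3]. It has a large effect on the error. For nearly orthogonal lines, confusion occurs when the signal amplitude is small, and this one event accounts for all competitors. For hyperplanes, each competitor causes confusion along a different intersection.

**Proposition 1.** *Let $m\ge2$, and define $\delta\in(0,\pi/2)$ by $\sin\delta=K^{-1/m}$. There are isogonal arrangements $\mathcal H,\mathcal L$ of $K$ subspaces of dimension $m$ in $\mathbb R^{2m}$ such that*
$$\liminf_{\sigma\to0}\frac{P_e(\mathcal H,\sigma)}{P_e(\mathcal L,\sigma)}\ \ge\ \sqrt{\frac2\pi}\;\frac{(K-1)\tan(\delta/2)}{\min\{\sqrt m,\sqrt{2\ln 2K}\}} .$$

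*Proof.* We pad a packing of lines in $\mathbb R^{m+1}$ and the complementary hyperplanes. See Appendix B. ∎

### B. The Sharp Ratio

No other construction does asymptotically better.

**Theorem 1.** *As $K\to\infty$,*
$$\Gamma(K)=(1+o(1))\frac K{\sqrt{\pi\ln K}} .$$
*Moreover, uniformly in $d$, $n$, $\sigma$ and the arrangement,*
$$P_e\le\mathrm{UB}\le(1+o(1))\frac K{\sqrt{\pi\ln K}}\,P_e .\tag{2}$$

*Proof.* Inequality (2) is proved in Appendix A, and it bounds $\Gamma(K)$ from above. Letting $m\to\infty$ in Proposition 1 gives $\Gamma(K)\ge(K-1)/\sqrt{\pi\ln2K}$. ∎

**Remark 1.**

1. Any upper bound on $P_e$ computed from the angles and $\sigma$ takes the same value on isogonal arrangements. Its worst-case overestimate is therefore at least $\Gamma(K)$. By (2), $\mathrm{UB}$ attains this limit asymptotically.
2. Large dimension is not needed. Proposition 1 gives the sharp constant whenever $m/\ln K\to\infty$.
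3. Intersections are not needed. Replace each $U_k$ by $\sqrt{1-\zeta^2}\,U_k+\zeta E_k$, where the $E_k$ are orthonormal bases of new, mutually orthogonal subspaces. This preserves isogonality and makes every angle positive. At fixed $\sigma$, the errors converge to their original values as $\zeta\to0$.

### C. General Gaussian Mixtures

The order in Theorem 1 does not depend on the equal eigenvalues in (1).

**Theorem 2.** *For $K$ equiprobable Gaussian classes with arbitrary means and nonsingular covariances,*
$$\tfrac12P_e\le\mathrm{UB}\le\big(\sqrt{8\pi}+o(1)\big)\frac K{\sqrt{\ln K}}\,P_e ,$$
*where $o(1)$ depends only on $K$. Hence the largest ratio between the errors of two such mixtures with equal pairwise errors has order $K/\sqrt{\ln K}$.*

*Proof.* See Appendix A. The matching example is Proposition 1. ∎

### D. A Numerical Example

Take $K=10^4$ and $\sigma=0.01$, and consider two arrangements in $\mathbb R^{2K-2}$.

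- Case 1: the coordinate axes of $\mathbb R^K$, padded with a common subspace of dimension $K-2$.
- Case 2: the coordinate hyperplanes of $\mathbb R^K$, padded with unused coordinates.

In both cases every pair has principal angles $(0,\dots,0,90^\circ)$. Inequality (5) below gives $P_e<0.036$ in Case 1, whereas (7) gives $P_e>0.989$ in Case 2.

If the axes in Case 1 are replaced by lines at mutual angle $10^\circ$, then (5) still gives $P_e<0.41$. Enlarging every nonzero angle from $10^\circ$ to $90^\circ$ can therefore more than double the error.

### E. Related Bounds

Bounds on the multiclass error in terms of pairwise errors were studied by Garber and Djouadi [8]. The closest earlier result that we know is due to Wisler et al. [9]; see also [10, Eq. (8)]. It confines $P_e$ to an interval whose endpoints have ratio $K/2$.

For arbitrary densities this ratio cannot be improved, since the pairwise overlaps may all coincide or may all be disjoint. Theorems 1 and 2 show that Gaussian classes gain a factor of order $\sqrt{\ln K}$, and no more. The tighter bounds of [10] use the density of the whole mixture, so they are not functions of pairwise data.

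## IV. Arrangements of Small Dimension

### A. Fixed Codimension

Errors coincide when many subspaces pass near one point. In small codimension, those subspaces must also crowd one another near that point, and this creates further errors.

**Theorem 3.** *Let $q=n-d\ge2$. There is an absolute constant $C$ such that, for every arrangement and every $\sigma$,*
$$\mathrm{UB}\le C^nK^{1-1/q}P_e .\tag{3}$$
*If $m=\min(d,q)\ge2$, then*
$$\frac{K^{1-1/m}}{6\sqrt m}\le\Gamma(K;d,n)\le C^nK^{1-1/q}.$$
*In particular, for fixed $d,n$ with $2\le q\le d$, the order of $\Gamma(K;d,n)$ is exactly $K^{1-1/q}$.*

*Proof.* Inequality (3) is proved in Appendix C. For the lower bound, pad the arrangements of Proposition 1 and use $\tan(\delta/2)\ge\frac12K^{-1/m}$ and $K-1\ge K/2$. ∎

### B. Lines

For planes in $\mathbb R^4$ the ratio already grows like $\sqrt K$. Lines behave differently.

**Theorem 4.** *There is an absolute constant $C$ such that $\Gamma(K;1,n)\le C$ for all $K$ and $n$.*

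*Proof.* See Appendix D. ∎

**Remark 2.** Isogonal arrangements of lines need not be congruent, because angles do not record the signs of inner products. Theorem 4 says that these signs change the error by at most a constant factor.

## V. Beyond Pairs

Call two arrangements *$r$-wise congruent* if, for every set of at most $r$ labels, an orthogonal map carries those subspaces of the first arrangement onto the corresponding subspaces of the second. For $r=2$ this is isogonality.

**Theorem 5.** *For every $r\ge2$ there is a $\sigma>0$ with the following property. For every $\zeta>0$ there are $r$-wise congruent arrangements $\mathcal X,\mathcal Y$ with*
$$P_e(\mathcal X,\sigma)\le\zeta,\qquad P_e(\mathcal Y,\sigma)\ge1-\zeta .$$

*Proof.* We construct two small $r$-wise congruent arrangements with different channel capacities, and apply the same outer code to both. See Appendix E. ∎

## VI. Conclusion

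Principal angles determine the $K$-class error to within a factor asymptotic to $K/\sqrt{\pi\ln K}$. The information they miss is whether different pairs of classes are confused on the same signals. The factor is bounded for lines, and has order $K^{1-1/(n-d)}$ for fixed $d+2\le n\le2d$. For fixed $d\ge2$ and $n>2d$, our bounds have exponents $1-1/d$ and $1-1/(n-d)$, and we have not closed this gap.

## Appendix A. Bounds in Unrestricted Dimension

**Proof of Lemma 1.** Put $\gamma=1/(1+\sigma^2)$. The inverse covariance of class $k$ is $\sigma^{-2}(I-\gamma P_k)$. For $0\le s\le1$,
$$\int f_k^{1-s}f_j^s=\left[\frac{\det\big(I-\gamma((1-s)P_k+sP_j)\big)}{(1-\gamma)^d}\right]^{-1/2}.$$
On the plane spanned by the principal vectors for an angle $\theta_i>0$, the matrix $(1-s)P_k+sP_j$ has trace 1 and determinant $s(1-s)\sin^2\theta_i$. These planes are mutually orthogonal, and zero angles contribute a factor 1. The integral therefore equals
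$$\prod_i\left(1+\frac{s(1-s)\sin^2\theta_i}{\sigma^2(1+\sigma^2)}\right)^{-1/2}=\mathbb E\,e^{-s(1-s)D^2/2}=\mathbb E\,e^{s(DZ-D^2/2)}.$$
Moment generating functions that agree on an interval determine the same law. The formula for $p_{kj}$ follows by symmetry in $k$ and $j$. ∎

For $\tau\ge1$, put $h_{kj}=\int\min(f_k,\tau f_j)$. The first inequality in the next proof is an averaged form of a standard likelihood ratio bound [12, Ch. 2].

**Lemma 2.** *Let $f_1,\dots,f_K$ be any densities, and let $\eta,\beta>0$. Suppose that $p_{kj}\le\beta(h_{kj}+h_{jk})/2$ whenever $p_{kj}<\eta$. Then*
$$\mathrm{UB}\le\big[\eta^{-1}+\beta(K-1+\tau)\big]P_e .$$

*Proof.* Let $e=\sum_kf_k-\max_kf_k$, so that $\int e=KP_e$. At each point, separate one maximizing index $k$ from the others. This gives
$$\sum_k\sum_{j\ne k}\min(f_k,\tau f_j)\le(K-1+\tau)e,\qquad\sum_k\max_{j\ne k}\min(f_k,f_j)\le2e .$$
By the second inequality, $\sum_k\max_{j\ne k}p_{kj}\le KP_e$. So at most $KP_e/\eta$ indices $k$ have some $p_{kj}\ge\eta$, and each contributes at most 1 to $K\cdot\mathrm{UB}$. By the first inequality, the remaining indices contribute at most $\beta(K-1+\tau)KP_e$. ∎

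In both proofs below, $K$ is large and
$$\tau=K/\ln K,\qquad t=\ln\tau,\qquad\eta=t^{-2}.$$
Fix a pair with $p=p_{kj}<\eta$, and let $\ell=\ln(f_j/f_k)$.

**Proof of (2).** By Lemma 1, $h_{kj}=h_{jk}=:h$. By Lemma 2, it suffices to show that $p\le(1+o(1))h/\sqrt{\pi t}$.

Let $F(r)=\Pr(D\le r)$, $w=\sqrt{2\ln t}$ and $r_0=\sqrt{2t}-w$. When $D\le r_0$ we have $t/D-D/2\ge w$. Also $Q(w)\le1/t$. Hence
$$h\ge\Pr(\ell\ge-t\mid H_k)=\mathbb E\,Q(D/2-t/D)\ge(1-1/t)F(r_0).\tag{4}$$
If $F(r_0)\ge1/t$, then $p<F(r_0)/t\le h/(t-1)$, which suffices. Otherwise write $F(r_0)=\Psi(a)$, where $a=O(1/t)$.

We use the S-inequality of Latała and Oleszkiewicz [13]. It states that if a closed symmetric convex set $S$ has standard Gaussian measure $\Psi(a)$, then $sS$ has measure at most $\Psi(sa)$ for $0\le s\le1$. Applied to $\{D\le r_0\}$, it gives
$$F(r)\le\sqrt{2/\pi}\;ar/r_0\qquad(0\le r\le r_0).$$
Since $\mathbb E(2Z)_+=\sqrt{2/\pi}$ and $\Psi(a)\ge\sqrt{2/\pi}\,ae^{-a^2/2}$, we obtain
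$$\mathbb E[Q(D/2);D\le r_0]=\Pr\big(D\le\min(2Z,r_0)\big)\le\frac{2a}{\pi r_0}\le\sqrt{\frac2\pi}\,\frac{e^{a^2/2}F(r_0)}{r_0}.$$
By (4), this is at most $(1+o(1))h/\sqrt{\pi t}$.

For $D>r_0$ we have $D^2\ge3t/2$. The function $e^{y^2/2}Q(y)$ decreases on $\mathbb R$, so
$$Q(D/2)\le e^{-t/2+t^2/(2D^2)}\,Q(D/2-t/D)\le e^{-t/6}\,Q(D/2-t/D).$$
This range contributes at most $e^{-t/6}h$ to $p$. All error terms depend only on $K$. ∎

**Proof of Theorem 2.** The bound $P_e\le2\,\mathrm{UB}$ follows from $\Pr(f_j\ge f_k\mid H_k)\le2p_{kj}$.

For the other bound we verify the hypothesis of Lemma 2 with $\beta=\sqrt{8\pi/t}+1/\tau$. If $h_{kj}+h_{jk}\ge1/2$, it follows from $p<t^{-2}$. Otherwise put $F_k(u)=\Pr(|\ell|<u\mid H_k)$, and note that $F_k(t)\le h_{kj}<1/2$.

The function $\ell$ is a polynomial of degree at most two. For such a polynomial and any log-concave probability measure $\mu$, the inequality of Nazarov, Sodin and Volberg [14], in the form of [15, Cor. 4], states that
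$$\mu\big(|\ell|\ge(2s^2-1)u\big)\le\mu\big(|\ell|\ge u\big)^{(s+1)/2}\qquad(s>1,\ u>0).$$
For $u<t$, choose $s$ with $(2s^2-1)u=t$. Then $(s+1)/2\ge\sqrt{t/(8u)}$. Taking logarithms, and using $y\le-\ln(1-y)\le2y$ on $[0,1/2]$, gives
$$F_k(\min(u,t))\le2\sqrt{8u/t}\;F_k(t).$$
This also holds trivially for $u\ge t$. Therefore
$$\int_{|\ell|<t}e^{-|\ell|}f_k=\int_0^\infty e^{-u}F_k(\min(u,t))\,du\le\sqrt{8\pi/t}\;h_{kj},$$
and likewise with $k$ and $j$ exchanged.

On $\{|\ell|<t\}$ we use $\min(f_k,f_j)\le e^{-|\ell|}(f_k+f_j)$. On its complement,
$$\tau\min(f_k,f_j)\le\min(f_k,\tau f_j)+\min(f_j,\tau f_k).$$
Adding the two parts gives $2p\le\beta(h_{kj}+h_{jk})$. ∎

## Appendix B. Analysis of Lines and Hyperplanes

Put $\varepsilon=\sigma/\sqrt{1+\sigma^2}$.

**Lemma 3.** *Let the classes be lines spanned by unit vectors $u_1,\dots,u_K$. Fix $u=u_k$, and define*
$$V=\{\pm u_j:j\ne k\},\qquad\Pi(v)=\frac{v-\langle v,u\rangle u}{1-\langle v,u\rangle},\qquad M=\max_{v\in V}\langle\Pi(v),z\rangle ,$$
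*where $z$ is standard normal in $u^\perp$. Then $M\ge0$, and the error under $H_k$ is $\mathbb E\,\Psi(\varepsilon M)$.*

*Proof.* The vectors $\Pi(v)$ and $\Pi(-v)$ point in opposite directions, so $M\ge0$. The classifier is invariant under nonzero scaling of $x$, so we may take $x=|g_0|u+\varepsilon z$. Apart from ties, an error occurs exactly when $\langle v,x\rangle>|g_0|$ for some $v\in V$. This is the event $|g_0|<\varepsilon M$. ∎

If $v$ makes angle $\theta$ with $u$, then $\|\Pi(v)\|=\cot(\theta/2)$. Consider lines in $\mathbb R^{m+1}$ at mutual angles at least $\delta$. The bound $\Psi(a)\le\sqrt{2/\pi}\,a$, the bound $\mathbb E\|z\|\le\sqrt m$, and the usual estimate for a Gaussian maximum give
$$P_e\le\sqrt{2/\pi}\;\sigma\cot(\delta/2)\min\{\sqrt m,\sqrt{2\ln2K}\}.\tag{5}$$

**Proof of Proposition 1.** The squared sine of the angle between a uniformly random line and a fixed line in $\mathbb R^{m+1}$ has density proportional to $y^{m/2-1}(1-y)^{-1/2}$. Rescaling $y$ shows that this angle is below $\delta$ with probability at most $\sin^m\delta=1/K$. We can therefore choose $K$ lines successively, at mutual angles at least $\delta$. Since planes are null sets, we can also ensure that no three are coplanar.

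Let $\mathcal L$ consist of these lines, padded with a common subspace of dimension $m-1$. Let $\mathcal H$ consist of the hyperplanes $u_k^\perp$, padded with $m-1$ unused coordinates. In both arrangements, the pair $k,j$ has $m-1$ zero angles together with the angle between the two lines. The error of $\mathcal L$ satisfies (5).

For $\mathcal H$, under $H_k$ we may take $x=\varepsilon g_0u_k+z$. Class $j$ is preferred to class $k$ only if $|\langle x,u_j\rangle|\le\varepsilon|g_0|$, which implies $|\langle z,u_j\rangle|\le2\varepsilon|g_0|$. For distinct $j,l\ne k$, the variables $\langle z,u_j\rangle$ and $\langle z,u_l\rangle$ have a bounded joint density, because $u_k,u_j,u_l$ are linearly independent. So both $j$ and $l$ are preferred with probability $O(\sigma^2)$.

By Lemma 1,
$$p_{kj}\ge\mathbb E\,Q\big(|g_1|/(2\sigma)\big)=\pi^{-1}\arctan2\sigma .$$
Bonferroni's inequality now gives $P_e(\mathcal H,\sigma)\ge\frac2\pi(K-1)\sigma-O(\sigma^2)$ for this fixed arrangement. Dividing by (5) completes the proof. ∎

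## Appendix C. Proof of the Fixed Codimension Case

We express the errors as volumes, and then use a covering argument and a choice of scale.

**Reduction to ellipsoids.** Let $R=1/\varepsilon$, let $d_k(x)$ be the distance from $x$ to $\mathcal X_k$, and put
$$T_k=\{x:\|P_kx\|^2/R^2+d_k(x)^2\le1\},\qquad S_k=\{x:d_k(x)\le1\},\qquad N=\sum_k\mathbf 1_{T_k}.$$
Each $T_k$ has volume $v=\omega_nR^d$, where $\omega_n$ is the volume of the unit ball. At each height, the superlevel sets of the $f_k$ are dilates of the $T_k$ by a common factor. Integrating over heights gives
$$2p_{kj}=\frac{|T_k\cap T_j|}v,\qquad KvP_e=Kv-\Big|\bigcup_kT_k\Big|=\int(N-1)_+ .\tag{6}$$
All the $T_k$ lie in the ball of radius $R$, so for any codimension $q\ge1$,
$$P_e\ge1-R^q/K.\tag{7}$$

If $K\ge2R^q$, then $\mathrm{UB}\le1\le2P_e$ and (3) holds. Assume that $K<2R^q$. Set $A=2\cdot4^n$ and $B=2\cdot63^n$. Let $\Lambda$ be the set of $\lambda\in\{1,2,4,\dots\}$ with $A\lambda^q\le K$. Every such $\lambda$ is at most $R$. For $\lambda\in\Lambda$, define
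$$G_\lambda=\big\{y:\ \|y\|\le2R,\ \ \#\{l:d_l(y)\le2\lambda\}\ge A\lambda^q\big\}.$$

**Lemma 4.** $\ \sum_k|S_k\cap G_\lambda|\le B\,KvP_e$.

*Proof.* Choose a maximal $\lambda$-separated set $\{y_i\}$ in $G_\lambda$. Let $M_i\ge A\lambda^q$ count the indices $l$ with $d_l(y_i)\le2\lambda$, and put $b=\omega_d\omega_q\lambda^d$.

The balls of radius $\lambda$ about the $y_i$ cover $G_\lambda$. At most $M_i$ tubes $S_k$ meet the $i$-th ball, each in volume at most $b$. So the left side is at most $b\sum_iM_i$.

Let $O_i$ be the ball of radius $4\lambda$ about $y_i$. Each of the $M_i$ tubes $S_l$ meets $O_i$ in volume at least $b$. Indeed, the intersection contains all points $P_ly_i+\xi+\xi'$ with $\xi\in\mathcal X_l$, $\xi'\perp\mathcal X_l$, $\|\xi\|\le\lambda$ and $\|\xi'\|\le1$. Also
$$|O_i|\le4^n\lambda^qb\le M_ib/2 .$$
Points of $O_i$ have norm at most $6R$, so $S_l\cap O_i\subset7T_l$. Hence
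$$\int_{O_i}\big(N(x/7)-1\big)_+dx\ge M_ib/2 .$$
By separation, no point lies in more than $9^n$ of the $O_i$. Summing over $i$ and using (6) gives $b\sum_iM_i\le2\cdot9^n7^nKvP_e$. ∎

**Crowded classes.** Let $s_{kl}$ be the maximum of $d_l(u)$ over unit vectors $u\in\mathcal X_k$. This is the sine of the largest principal angle. Call $k$ *crowded* if, for some $\lambda\in\Lambda$, at least $A\lambda^q$ indices $l$ satisfy $s_{kl}\le\lambda/R$.

For these indices and every $y\in T_k$, we have $d_l(y)\le s_{kl}R+1\le2\lambda$. Thus $T_k\subset S_k\cap G_\lambda$. By Lemma 4, at most $|\Lambda|BKP_e$ classes are crowded.

**Assigning scales.** Fix a class $k$ that is not crowded. For $j\ne k$, put
$$\nu_j(x,\rho)=\#\{l:\ s_{kl}\le s_{kj},\ d_l(x)\le\rho\}.$$
We use the following counting fact twice.

$(*)$ If $L>0$, and $d_j(y)\le\rho$ and $\nu_j(y,\rho)<L$ for every $j\in J$, then $|J|<L$.

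To see this, take the $j\in J$ with the largest $s_{kj}$. Its count includes all of $J$.

To each $x\in T_k\cap T_j$, assign the largest $\lambda\in\Lambda$ with $\nu_j(x,\lambda)\ge A\lambda^q$. Assign 0 if there is none. This partitions $T_k\cap T_j$ into sets $E_{kj}^\lambda$. For dyadic $\lambda\ge1$ outside $\Lambda$, the inequality $\nu_j<A\lambda^q$ holds automatically.

On $E^0_{kj}$ we have $d_j\le1$ and $\nu_j(\cdot,1)<A$. By $(*)$, each point lies in fewer than $A$ of these sets for fixed $k$. Summing over the classes that are not crowded,
$$\sum_{k,j}|E_{kj}^0|\le A\int N\,\mathbf 1_{N\ge2}\le2A\,KvP_e .\tag{8}$$

**Stretching the overlaps.** Suppose that $\lambda\in\Lambda$ and $E_{kj}^\lambda$ is nonempty, and write $s=s_{kj}$. At least $A\lambda^q$ indices have $s_{kl}\le s$. Since $k$ is not crowded, $s>\lambda/R$. Choose a unit vector $u\in\mathcal X_k$ with $d_j(u)=s$, and put
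$$Y_j=E_{kj}^\lambda+[-\lambda/s,\lambda/s]\,u .$$
A line parallel to $u$ meets $E_{kj}^\lambda\subset S_j$ in length at most $2/s$. If it meets this set at all, it meets $Y_j$ in length at least $2\lambda/s$. Therefore $|Y_j|\ge\lambda|E_{kj}^\lambda|$.

Let $y\in Y_j$ arise from $x\in E_{kj}^\lambda$. Then $\|y\|\le2R$ and $d_k(y)=d_k(x)\le1$. Moreover $|d_l(y)-d_l(x)|\le\lambda$ whenever $s_{kl}\le s$. It follows that $y\in S_k\cap G_\lambda$ and $d_j(y)\le2\lambda$. By maximality of $\lambda$,
$$\nu_j(y,2\lambda)\le\nu_j(x,4\lambda)<A(4\lambda)^q .$$
By $(*)$, each point lies in fewer than $A(4\lambda)^q$ of the sets $Y_j$. Thus
$$\sum_j|E_{kj}^\lambda|\le A4^q\lambda^{q-1}|S_k\cap G_\lambda| .\tag{9}$$

**Proof of (3).** Each crowded class contributes at most 1 to $K\cdot\mathrm{UB}$. For the other classes, combine (6), (8), (9) and Lemma 4. This yields
$$\mathrm{UB}\le\Big(B|\Lambda|+A+\tfrac12AB4^q\sum_{\lambda\in\Lambda}\lambda^{q-1}\Big)P_e .$$
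Since $q\ge2$, we have $|\Lambda|\le\sum_{\lambda\in\Lambda}\lambda^{q-1}\le2K^{1-1/q}$. ∎

## Appendix D. Proof of Theorem 4

Use the notation of Lemma 3. We show that the angles determine the error under each $H_k$ up to an absolute factor.

Let $L=\max_{v\in V}\|\Pi(v)\|$. The Gaussian Poincaré inequality gives $\operatorname{Var}M\le L^2$. Since $M\ge0$, we also have $\mathbb EM\ge L/\sqrt{2\pi}$. By the Paley–Zygmund inequality,
$$\Pr(M\ge\mathbb EM/2)\ge1/(4+8\pi).$$
As $\Psi(y)\asymp\min(1,y)$, the error is $\asymp\min(1,\varepsilon\,\mathbb EM)$.

Write $W(S)=\mathbb E\max_{v\in S}\langle v,g\rangle$, with $g$ standard normal in $\mathbb R^n$. The Sudakov–Fernique inequality says that a $c$-Lipschitz map multiplies $W$ by at most $c$. The map $\Pi$ is stereographic projection, so
$$\|\Pi(v)-\Pi(v')\|=\frac{2\|v-v'\|}{\|v-u\|\,\|v'-u\|}.$$
Its inverse is 2-Lipschitz, and hence $\mathbb EM\ge W(V)/2$.

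Let $V_1$ consist of the vectors of $V$ within angle $\pi/4$ of $u$, and put $a=W(\Pi(V_1)\cup\{0\})$. On $(V\setminus V_1)\cup\{-u\}$ the map $\Pi$ is 4-Lipschitz, and $\Pi(-u)=0$. Since $W(V)\ge\mathbb E|Z|$,
$$a\le\mathbb EM\le a+4W(V\cup\{-u\})\le a+8W(V).$$
Thus $\mathbb EM\asymp a+W(V)$.

All inner products within $V_1\cup\{u\}$ are nonnegative. The angles therefore determine the Gram matrix of this set, and so they determine $a$.

For $W(V)$ we use Talagrand's majorizing measure theorem [16]. It states that $W(V)\asymp\gamma_2(V)$, where for a finite metric space $S$,
$$\gamma_2(S)=\inf\max_{v\in S}\sum_{i\ge0}2^{i/2}\operatorname{dist}(v,S_i).$$
The infimum is over subsets $S_i\subset S$ with $|S_0|=1$ and $|S_i|\le2^{2^i}$.

Let $\bar V=V/\{\pm1\}$, with the metric $\min_\pm\|v\pm v'\|$. This metric is determined by the angles. The quotient map is a contraction and $V$ contains antipodal pairs, so $\gamma_2(V)\ge\max\{2,\gamma_2(\bar V)\}$. Conversely, lift each subset of $\bar V$ with both signs and shift its index by one. This gives $\gamma_2(V)\le2+\sqrt2\,\gamma_2(\bar V)$.

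Therefore $\mathbb EM\asymp a+1+\gamma_2(\bar V)$, which depends only on the angles. ∎

## Appendix E. Proof of Theorem 5

**Two small arrangements.** Put $m=r+1$. Index coordinates by the even subsets of $\{1,\dots,m\}$, and let $\mathcal A_k$ be spanned by the coordinates whose index contains $k$. Define $\mathcal B_k$ in the same way from the odd subsets. Each subspace has dimension $d=2^{m-2}$.

Toggling one label $i$ in every index maps $\mathcal A_k$ onto $\mathcal B_k$ for all $k\ne i$. So the arrangements are $r$-wise congruent. Exactly one of them has a coordinate common to all $m$ subspaces.

**Their capacities differ.** Regard each arrangement as a channel $k\mapsto x/\sigma$. By permutation symmetry and concavity of mutual information, the uniform input achieves capacity. Put $\rho=\sigma^{-2}$. The likelihood ratios with respect to a standard normal vector $g$ are
$$L_k=(1+\rho)^{-d/2}\exp\left(\frac{\rho\|P_kg\|^2}{2(1+\rho)}\right).$$
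With $\phi(y)=y\ln y$, the capacity is $\mathbb E\phi(L_1)-\mathbb E\phi\big(\frac1m\sum_kL_k\big)$. The first term is the same for both channels.

Consider the mixed difference
$$\begin{aligned}\Delta&=\sum_{J\subset\{1,\dots,m\}}(-1)^{m-|J|}\phi\Big(1+\frac1m\sum_{k\in J}(L_k-1)\Big)\\&=m^{-m}\prod_k(L_k-1)\int_{[0,1]^m}\phi^{(m)}\Big(1+\frac1m\sum_kt_k(L_k-1)\Big)dt .\end{aligned}$$
By congruence, each term with $|J|<m$ has the same expectation in both arrangements. It suffices to show that $\mathbb E\Delta$ differs.

As $\rho\to0$, we have $(L_k-1)/\rho\to Y_k:=(\|P_kg\|^2-d)/2$. For small $\rho$,
$$L_k\ge1/2,\qquad|L_k-1|/\rho\le(d+\|g\|^2)e^{\rho\|g\|^2/2}.$$
The derivative $\phi^{(m)}$ is bounded on $[1/2,\infty)$. Dominated convergence gives
$$\rho^{-m}\,\mathbb E\Delta\to m^{-m}\phi^{(m)}(1)\,\mathbb E\prod_kY_k,\qquad\phi^{(m)}(1)\ne0 .$$
Expand $\mathbb E\prod_kY_k$ in joint cumulants. The cumulants of proper subfamilies agree in the two arrangements. The joint cumulant of all $m$ variables is $(m-1)!/2$ times the number of common coordinates, and so it differs. The capacities are therefore unequal for all sufficiently small $\rho$. Fix such a $\rho$.

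**The outer code.** Choose a rate strictly between the two capacities. We use the coding theorem and the strong converse for memoryless channels with finite input alphabet [17]. The first provides codes of this rate whose maximal error on the better channel tends to 0 as the length $N$ grows. In particular, their codewords are eventually distinct. The second says that on the worse channel, the average error of these codes tends to 1 under any decoder.

Assign to the codeword $(c_1,\dots,c_N)$ the subspaces $\bigoplus_i\mathcal A_{c_i}$ and $\bigoplus_i\mathcal B_{c_i}$. Classification in model (1) is then exactly decoding over the corresponding channel. Any $r$ codewords use at most $r$ symbols in each position, so a block diagonal orthogonal map carries their subspaces in one arrangement onto those in the other. ∎

## References

[1] J. Huang, Q. Qiu and R. Calderbank, "The role of principal angles in subspace classification," arXiv:1507.04230.

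[2] R. Basri and D. Jacobs, "Lambertian reflectance and linear subspaces," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, 2003.

[3] B. Hochwald and T. Marzetta, "Unitary space-time modulation for multiple-antenna communications in Rayleigh flat fading," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[4] M. Nokleby, M. Rodrigues and R. Calderbank, "Discrimination on the Grassmann manifold: Fundamental limits of subspace classifiers," arXiv:1404.5187.

[5] I. Jindal and M. Nokleby, "Classification and representation via separable subspaces: Performance limits and algorithms," arXiv:1705.02556.

[6] M. A. Lodhi and W. U. Bajwa, "Detection theory for union of subspaces," arXiv:1711.08532.

[7] J. Álvarez-Vizoso et al., "Statistical characterization of the chordal product determinant of Grassmannian codes," arXiv:2210.02125.

[8] F. Garber and A. Djouadi, "Bounds on the Bayes classification error based on pairwise risk functions," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 10, 1988.

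[9] A. Wisler, V. Berisha, D. Wei, K. Ramamurthy and A. Spanias, "Empirically-estimable multi-class classification bounds," *Proc. ICASSP*, 2016.

[10] S. Y. Sekeh, B. Oselio and A. O. Hero, "Learning to bound the multi-class Bayes error," arXiv:1811.06419.

[11] I. Balla and B. Sudakov, "Equiangular subspaces in Euclidean spaces," arXiv:1703.05048.

[12] A. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] R. Latała and K. Oleszkiewicz, "Gaussian measures of dilatations of convex symmetric sets," *Ann. Probab.*, vol. 27, 1999.

[14] F. Nazarov, M. Sodin and A. Volberg, "The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions," *St. Petersburg Math. J.*, vol. 14, 2003.

[15] M. Fradelizi, "Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications," arXiv:0807.0080.

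[16] M. Talagrand, *The Generic Chaining*. Springer, 2005.

[17] J. Wolfowitz, *Coding Theorems of Information Theory*, 3rd ed. Springer, 1978.
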